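# In-context learning after specialisation: theory of forgetting in a solvable topic model

Claude

*Autonomous unpublished manuscript*

## Abstract

A model pretrained on finitely many tasks often learns in context at first, and loses this ability when it specialises to its training tasks. In the random topic model, with $D$ topics, $K$ tokens and $N$ documents of length $T$, transformers make both changes at $NT\sim DK$. This has been taken to show that the loss is inevitable, but the existing theory of specialisation covers only the in-distribution loss. We compute the out-of-distribution learning curve of the Bayes-optimal learner, at every corpus size, whenever $\log D\ll\min(K,T)$. It is determined by the number of documents of the rarest topic. For $T\asymp K$, the learner specialises with its in-context ability intact, and loses it only at $N\approx D\log D$, in a staircase with explicit steps. We also find the best out-of-distribution loss compatible with any given in-distribution regret. A learner that stays close to the optimal in-distribution curve can keep learning in context until $N$ is exponential in $T$, and no longer.

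| Learner | Specialised once | In-context learning intact while | Fully lost once |
|---|---|---|---|
| Bayesian, $D$ known | $N\gg DK/T$ | $N\le(1-\eta)D\log D$ | $N\ge(1+\eta)D\log D$ |
| Bayesian, $D$ unknown | $N\gg DK/T$ | $N\ll DT$ | not determined here |
| Best with regret $\le 1/N$ | $N\gg DK/T$ | $\log N\ll T$ | $\log N\ge\lambda_\infty T$ |

**Table 1: Specialisation and forgetting have different sample scales.** Here $T\asymp K\gg\log D\to\infty$, $\eta>0$ is fixed, and $\lambda_\infty$ is given in (4).

## 1 Introduction

In-context learning (ICL) can be transient. A transformer trained on a finite set of tasks may adapt well to unseen tasks for a while, and then stop doing so (Singh et al., 2023; Panwar et al., 2024). Whether this can be prevented depends on whether it is a statistical consequence of learning the training tasks, or a property of the particular learner.

Cagnetta and Christensen (2026) study the phenomenon in the random topic model. They show that the Bayes-optimal learner has in-distribution (ID) excess loss $D(K-1)/(2NT)$ at large $N$, which defines the scale $N_{\rm spec}=DK/T$. Their transformers follow this curve, and the out-of-distribution (OOD) loss of these transformers rises on the same scale. They conclude that transience is inevitable unless the learner is constrained or regularised.

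The OOD curve of their Bayesian learner is left undetermined. *Does the optimal learner forget when it specialises? If not, when must a good learner forget?*

**Our contribution.** We answer both questions.

- **An OOD learning curve.** The Bayes-optimal learner pays, on a new topic, the cost of mistaking it for the rarest training topic (Theorem 1).
- **A separate scale for forgetting.** The OOD loss rises at $N_{\rm forget}=D\max(\log D,K/T)$. This is of order $N_{\rm spec}$ only if $T\log D=O(K)$. We give the shape of the rise for long and for short documents (Section 4).
- **The trade-off for all learners.** We determine the smallest OOD loss at any ID regret. Learners with a power-law ID curve are forced to forget only at $N=e^{\Theta(T)}$ (Section 5).

### 1.1 Related work

**Competition between strategies.** Raventós et al. (2023) compare transformers with a specialised and an in-context predictor. Carroll et al. (2025) and Wurgaft et al. (2025) explain the passage from one to the other by a balance between loss and complexity. In these accounts the specialised predictor is given the tasks. Our learner must infer them from unlabelled documents, and its remaining uncertainty determines its OOD behaviour.

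**Rare tasks and transience.** S. Chan et al. (2022) observed that rare classes promote ICL and can let it coexist with in-weight learning. B. Chan et al. (2025) derive transience in a gated classifier, which switches to in-weight prediction on inputs it has seen often enough. This is the closest theory to ours. We treat all learners, obtain matching upper and lower bounds, and find that a single rare task controls the loss on unseen ones.

**Information-theoretic tools.** Mutual information gives ID bounds for Bayesian pretraining (Jeon et al., 2024), and (7) below is a bound of that kind. The OOD excess is instead the *lautum information* of Palomar and Verdú (2008). Mixing two predictors is a standard device (Cesa-Bianchi and Lugosi, 2006), and trading Bayes risk for robustness goes back to Hodges and Lehmann (1952). The main new step here is the lower bound.

## 2 Data model and learners

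**Random topic model.** The topics $\mathbf p_1,\dots,\mathbf p_D$ are independent and uniform on the simplex over $K\ge2$ tokens. Each document receives a hidden uniform label $z$, and consists of $T$ independent tokens from $\mathbf p_z$. The corpus $\mathcal C_N$ contains $N$ documents, $N_z$ of them with label $z$. We write

$$M:=\min_z N_z .$$

**The in-context predictor.** A string $A$ from a fresh topic, with token counts $C_a(A)$, has probability

$$R(A)=\frac{(K-1)!\,\prod_aC_a(A)!}{(|A|+K-1)!},\qquad R(Y\mid A):=\frac{R(AY)}{R(A)}. \tag{1}$$

The conditional $R(a\mid A)=(C_a(A)+1)/(|A|+K)$ is the add-one rule. We write its per-token loss on a fresh document as $\log K-G$, which defines the in-context gain $G=G(K,T)$. A set of documents is identified with their concatenation.

**ID regret and OOD excess.** Let $X$ be a test document. Under the ID law $\mathbb P$, it is generated like a training document. Under the OOD law $\mathbb Q$, it is independent of the corpus and has law $R$. Both laws average over the topics.

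A learner is a conditional distribution $F(X\mid\mathcal C_N)$, or equivalently a sequence of next-token predictors. Its autoregressive loss is $-\frac1T\mathbb E\log F$. The Bayes-optimal learner is $\hat q=\mathbb P(X\mid\mathcal C_N)$. Define

$$\mathrm{Reg}[F]:=\mathbb E_{\mathbb P}\log\frac{\hat q(X\mid\mathcal C_N)}{F(X\mid\mathcal C_N)},\qquad 
\Delta[F]:=\frac1T\,\mathbb E_{\mathbb Q}\log\frac{R(X)}{F(X\mid\mathcal C_N)}. \tag{2}$$

The regret is measured per document and the OOD excess per token. The OOD loss of $F$ is $\log K-G+\Delta[F]$.

The ID advantage of $\hat q$ over $R$ is $D_{\rm KL}(\mathbb P\Vert\mathbb Q)$ per document, whereas $T\Delta[\hat q]=D_{\rm KL}(\mathbb Q\Vert\mathbb P)$. Specialisation and forgetting are thus the two directions of one divergence, and they need not become large together.

**The cost of a wrong topic.** Let $A$ consist of $m$ documents from one topic $\mathbf p$, and let $Y$ be a document from an independent topic. Predicting $Y$ as though it continued $A$ costs, per token,

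$$\lambda_m:=\frac1T\,\mathbb E\log\frac{R(Y)}{R(Y\mid A)}. \tag{3}$$

Define $\lambda_\infty$ by replacing $R(Y\mid A)$ with $\prod_tp(Y_t)$. With $\gamma_{\rm E}$ denoting Euler's constant, Appendix A shows that

$$0=\lambda_0\le\lambda_1\le\dots\le\lambda_\infty<1,\qquad \lambda_\infty=G+\gamma_{\rm E}+O(1/K). \tag{4}$$

## 3 Learning-curve theory of forgetting

All limits are taken along sequences of parameters satisfying

$$D\ge2,\qquad \log D=o\big(\min(K,T)\big). \tag{H}$$

No relation between $K$ and $T$ is assumed, and $N$ may vary arbitrarily.

**Theorem 1 (the rarest-topic law).** *Under (H),*

$$\Delta[\hat q]=\mathbb E\,\lambda_M+o(1). \tag{5}$$

*More generally, for any sequence $\varepsilon\in[0,1]$,*

$$\inf_{F:\ \mathrm{Reg}[F]\le\varepsilon}\Delta[F]=\mathbb E\min\Big\{\lambda_M,\ \frac{\log(1/\varepsilon)}{T}\Big\}+o(1). \tag{6}$$

*The learner $F_\varepsilon=e^{-\varepsilon}\hat q+(1-e^{-\varepsilon})R$ has regret at most $\varepsilon$. For all parameter values, its OOD excess is at most the expectation in (6) plus $(1+\log D)/T$.*

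Equation (5) is the case $\varepsilon=0$. The proof is in Appendices B–D.

**Why the rarest topic matters.** While some topic is absent from the corpus, the learner can attribute an unfamiliar document to it. It then predicts with the add-one rule, however well it knows the other topics. Once every topic has appeared, the document must share a label with training documents. The cheapest label is the one with the fewest documents to contradict it.

**What the lower bound must exclude.** The labels are hidden, so the learner could also make room for the new document by reinterpreting the corpus. It could merge topics, split them, or scatter one among the others. An explanation with posterior probability $e^{-cT}$ can dominate the OOD prediction, so consistent recovery of the labels is not enough. We construct a test of $\mathbb Q$ against $\mathbb P$ with error exponent $\lambda_m$ on the event $M\ge m$. It shows that no reinterpretation is cheaper at leading order.

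## 4 When does ICL disappear?

**Coexistence.** Let $x=NT/(DK)$, and let $\overline H$ be the mean entropy of a topic, below which no ID loss can fall. For all parameter values with $N\ge1$ (Appendix E),

$$-\frac1T\mathbb E_{\mathbb P}\log\hat q\le\overline H+\frac{\log D}{T}+\frac{1+\log(1+x)}{x}, \tag{7}$$

$$\Delta[\hat q]\le\frac{1+\log D}{T}+\exp\big\{-D(1-1/D)^N\big\}. \tag{8}$$

Thus, under (H) with $D\to\infty$, both losses approach their floors throughout the window $DK/T\ll N\le(1-\eta)D\log D$.

**Corollary 2 (the forgetting scale).** *Assume (H) and $D\to\infty$, and set*

$$N_{\rm forget}:=D\max(\log D,\ K/T).$$

*If $N/N_{\rm forget}\to0$, then $\Delta[\hat q]\to0$. If $N/N_{\rm forget}\to\infty$, then $\Delta[\hat q]=\lambda_\infty+o(1)$, and the OOD loss is $\log K+\gamma_{\rm E}+o(1)$.*

### 4.1 Long documents

Let $\xi_x,\xi'_y$ be independent geometric variables on $\{0,1,\dots\}$ with means $x,y$, and put

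$$\ell(x,y):=(1+x+y)\log(1+x+y)-(1+x)\log(1+x)-(1+y)\log(1+y)-\mathbb E\log\binom{\xi_x+\xi'_y}{\xi_x}.$$

**Corollary 3 (the staircase).** *Assume (H), $D\to\infty$ and $T/K\to\theta\in(0,\infty)$. The levels $\ell_m:=\ell(m\theta,\theta)/\theta$ increase strictly from $\ell_0=0$. Fix an integer $m\ge1$ and $c\in\mathbb R$. If*

$$N/D=\log D+(m-1)\log\log D+c+o(1),$$

*then*

$$\Delta[\hat q]\longrightarrow\ell_{m-1}+(\ell_m-\ell_{m-1})\exp\Big\{-\frac{e^{-c}}{(m-1)!}\Big\}.$$

The steps have width of order $D$ and are spaced by $D\log\log D$. Their positions do not depend on $K$ or $T$.

### 4.2 Short documents

Put $\lambda(y):=\log(1+y)-\mathbb E\log(1+\xi_y)$.

**Corollary 4 (the continuous rise).** *Assume (H), $T/K\to0$, $T\log D/K\to\kappa\in[0,\infty)$ and $NT/(DK)\to x\in(0,\infty)$. Then $\Delta[\hat q]\to\lambda(y)$, where $y=0$ if $x\le\kappa$, and otherwise $y\in(0,x]$ solves*

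$$x-y+y\log(y/x)=\kappa .$$

At $\kappa=0$ the OOD curve is $\lambda(x)$, a function of the number of tokens per parameter. The collapse that Cagnetta and Christensen observe for transformers therefore holds for the optimal learner when documents are this short. For $\kappa>0$, the rise is delayed until $x=\kappa$.

When $T\ll K$, the gain $G$ itself tends to zero. Corollary 4 then describes the order-one rise of the OOD loss above $\log K$, and does not resolve the loss of this small gain.

## 5 Can transience be avoided?

**An unknown number of topics.** The learner $\hat q$ knows that there are exactly $D$ topics. Following the usual treatment of mixtures of unknown order (Miller and Harrison, 2018), let $F_\nu$ be the Bayesian learner with prior $\nu(d)=1/(d(d+1))$ on their number $d\ge1$.

**Proposition 5.** *For all parameter values,*

$$\mathrm{Reg}[F_\nu]\le2\log(D+1),\qquad \Delta[F_\nu]\le\frac{N}{DT}+\frac{3\log(D+2)}{T}.$$

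Under (H), this learner has the same per-token ID loss as $\hat q$ up to $o(1)$, and its OOD excess vanishes for all $N\ll DT$.

**The longest possible delay.** The learner $F_{1/N}$ adds at most $1/(NT)$ to the optimal per-token ID loss. This is a fraction $2/(D(K-1))$ of the leading excess $D(K-1)/(2NT)$. Its OOD excess is at most $(1+\log D+\log N)/T$. The next statement shows that this delay is optimal.

**Corollary 6.** *Assume (H), $D\to\infty$, $N/N_{\rm forget}\to\infty$ and $(\log N)/T\to u\in[0,\infty]$. For each fixed $a>0$,*

$$\inf_{F:\ \mathrm{Reg}[F]\le N^{-a}}\Delta[F]=\min(au,\lambda_\infty)+o(1).$$

The per-document excess of a learner over the predictor that knows the topics is at least its regret. Hence every learner whose excess is at most $N^{-a}$ must forget, but only on the scale $N=e^{\Theta(T)}$.

As a next-token predictor, $F_\varepsilon$ averages the Bayesian and add-one rules with weights that are updated along the prompt. An unfamiliar prompt can therefore overturn a very small initial weight on the add-one rule.

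## 6 Conclusions

In the random topic model, the optimal learner specialises once a typical topic is well sampled, and forgets according to how well the rarest topic is sampled. For $T\asymp K$ these events are separated by a factor $\log D$. Uncertainty about $D$ widens the separation to at least order $T$, and a negligible ID regret makes it exponential.

We prove nothing about transformers. The results do show that an OOD rise at $N_{\rm spec}$ is not required for good ID prediction, so its cause must lie in the architecture or the training procedure.

Two questions remain open. One is the OOD curve when $K$ or $T$ is of order $\log D$ or smaller, where (H) fails. The other is a lower bound matching Proposition 5.

## References

- F. Cagnetta and C. L. Christensen. In-context learning before specialisation: theory of learning in a solvable topic model. arXiv:2610.21901, 2026.
- L. Carroll et al. Dynamics of transient structure in in-context linear regression transformers. arXiv:2501.17745, 2025.
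- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- B. Chan, X. Chen, A. György and D. Schuurmans. Toward understanding in-context vs. in-weight learning. ICLR, 2025.
- S. Chan et al. Data distributional properties drive emergent in-context learning in transformers. NeurIPS, 2022.
- P. Erdős and A. Rényi. On a classical problem of probability theory. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 6, 1961.
- J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 1952.
- H. J. Jeon, J. D. Lee, Q. Lei and B. Van Roy. An information-theoretic analysis of in-context learning. ICML, 2024.
- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
- J. W. Miller and M. T. Harrison. Mixture models with a prior on the number of components. *JASA* 113, 2018.
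- D. P. Palomar and S. Verdú. Lautum information. *IEEE Trans. Inf. Theory* 54, 2008.
- M. Panwar, K. Ahuja and N. Goyal. In-context learning through the Bayesian prism. ICLR, 2024.
- A. Raventós et al. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. NeurIPS, 2023.
- A. Singh et al. The transient nature of emergent in-context learning in transformers. NeurIPS, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- D. Wurgaft et al. In-context learning strategies emerge rationally. arXiv:2506.17859, 2025.

## A The cost of a wrong topic

This appendix proves (4) and the estimates on $\lambda_m$ used later.

**Lemma 7.** *Equation (4) holds, and for $m\ge1$,*

$$\lambda_m\le\frac{mT}{K},\qquad \lambda_\infty-\lambda_m\le3\sqrt{\frac{2+K/T}{m}}. \tag{9}$$

*Moreover, as $K\to\infty$:*

1. *if $T/K\to0$ and $mT/K\to x\in(0,\infty)$, then $\lambda_m\to\lambda(x)$;*
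2. *if $T/K\to\theta\in(0,\infty)$ and $m$ is fixed, then $\lambda_m\to\ell_m$, and these limits increase strictly in $m$.*

*Proof.* The quantity $T\lambda_m$ is the divergence of the law of $(A,Y)$ with independent topics from its law with a common topic. Deleting documents from $A$, or sampling $A$ from $\mathbf p$, is the same channel under both laws. Data processing gives the monotonicity in (4).

Since $-\mathbb E\log p(a)=\sum_{j=1}^{K-1}1/j$, we have $\lambda_\infty=\sum_{j=1}^{K-1}1/j-\log K+G$. Also $\log K-G\ge\overline H=\sum_{j=2}^K1/j$, so $\lambda_\infty\le1-1/K$. This proves (4).

Put $s=mT$. Expanding (3) token by token, with $a=Y_{t+1}$ in the $t$-th term,

$$T\lambda_m=\sum_{t=0}^{T-1}\Big[\log\Big(1+\frac{s}{t+K}\Big)-\mathbb E\log\Big(1+\frac{C_a(A)}{1+C_a(Y_{\le t})}\Big)\Big]. \tag{10}$$

This gives the first bound in (9).

For the second, note that $\mathbb E[C_a(Y_{\le t})\mid Y_{t+1}=a]=2t/(K+1)$. Set $\zeta=(K+2T)/s$. Jensen's inequality, conditional on $\mathbf p$ and $a$, gives

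$$\mathbb E\log\frac{R(a\mid AY_{\le t})}{p(a)}\le\mathbb E\log\Big(1+\frac{\zeta}{Kp(a)}\Big)\le\sqrt\zeta\;\mathbb E\,(Kp(a))^{-1/2}\le3\sqrt\zeta .$$

The last step holds because $Kp(a)$ has density at most one. Averaging over $t$ proves the bound.

If $s/K\to x$, then for each fixed $j$,

$$\Pr(C_a(A)\ge j)=\prod_{i=0}^{j-1}\frac{s-i}{s+K-1-i}\longrightarrow\Big(\frac{x}{1+x}\Big)^j .$$

So $C_a(A)$ converges in law to $\xi_x$, and its second moment stays bounded. If $T/K\to0$, the count $C_a(Y_{\le t})$ in (10) vanishes with probability $1-O(T/K)$. This proves item 1.

For item 2, equation (1) gives

$$T\lambda_m=\log\frac{\Gamma(K)\,\Gamma(K+s+T)}{\Gamma(K+s)\,\Gamma(K+T)}-K\,\mathbb E\log\binom{C_1(A)+C_1(Y)}{C_1(A)} .$$

The logarithm of the binomial coefficient is at most $C_1(A)+C_1(Y)$, so it is uniformly integrable. Stirling's formula gives the limit $\ell_m$.

Finally, $\ell(x,y)$ is the divergence of the law of $(\xi_x,\xi'_y)$ from the law

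$$(i,j)\mapsto\binom{i+j}{i}\frac{x^iy^j}{(1+x+y)^{i+j+1}}$$

of two Poisson counts with means $xw$ and $yw$, where $w$ is standard exponential. Binomial thinning of the first count lowers $x$ in both laws. It lowers the divergence strictly, because every $i$ can be thinned to zero and the likelihood ratio depends on $i$. ∎

## B Proof of Theorem 1

This appendix proves the upper bound and reduces the lower bound to the construction of a test.

**Upper bound.** Since $F_\varepsilon\ge e^{-\varepsilon}\hat q$, its regret is at most $\varepsilon$.

Let $\mathbf z$ be the training labels and $A_z$ the set of documents with label $z$. Then $\hat q$ is the posterior average, over $\mathbf z$, of $\frac1D\sum_zR(X\mid A_z)$. Under $\mathbb Q$, the law of $\mathbf z$ given $(\mathcal C_N,X)$ is this same posterior. Jensen's inequality therefore gives

$$T\Delta[F_\varepsilon]\le-\mathbb E_{\mathbb Q}\log\Big[\frac{e^{-\varepsilon}}{D}\sum_z\frac{R(X\mid A_z)}{R(X)}+1-e^{-\varepsilon}\Big].$$

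Condition on $\mathbf z$. Keeping only the term of a rarest topic bounds the conditional expectation by $T\lambda_M+\log D+\varepsilon$. Keeping only $1-e^{-\varepsilon}\ge\varepsilon/2$ bounds it by $\log(2/\varepsilon)$. Take the smaller bound and average over $\mathbf z$.

**Proposition 8 (the test).** *Assume (H), and suppose that $m\ge1$ satisfies one of the following:*

- *(L) $m$ is fixed and $\liminf T/K>0$;*
- *(S) $T/K\to0$ and $mT/K\to x\in(0,\infty)$.*

*For every fixed $\delta>0$ there are events $E$, determined by $(\mathcal C_N,X)$, such that $\mathbb Q(M\ge m,\ E^c)\to0$ and, eventually, $\mathbb P(E)\le e^{-T(\lambda_m-\delta)}$.*

The two cases are proved in Appendices C and D.

**Lower bound.** Let $\mathrm{Reg}[F]\le\varepsilon$. Write $\mathbb P_F$ for the law $\mathbb P(\mathcal C_N)F(X\mid\mathcal C_N)$, and set

$$\imath:=\log\frac{R(X)}{F(X\mid\mathcal C_N)},\qquad W:=\min\Big\{\lambda_M,\frac{\log(1/\varepsilon)}T\Big\}.$$

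The squared Hellinger distance is bounded by the divergence. Hence every event $E$ satisfies

$$\big(\sqrt{\mathbb P_F(E)}-\sqrt{\mathbb P(E)}\big)^2\le D_{\rm KL}(\mathbb P\Vert\mathbb P_F)\le\varepsilon .$$

Since $e^{\imath}$ is the likelihood ratio of $\mathbb Q$ to $\mathbb P_F$, it follows that for every real $b$,

$$\mathbb Q(E,\ \imath\le b)\le e^b\,\mathbb P_F(E)\le2e^b\big(\mathbb P(E)+\varepsilon\big). \tag{11}$$

Fix $\delta>0$ and $u\in[3\delta,1)$. We claim that

$$\mathbb Q\big(W\ge u,\ \imath\le T(u-3\delta)\big)\to0. \tag{12}$$

We may restrict to parameters for which $W\ge u$ is possible, so that $\varepsilon\le e^{-Tu}$. Let

$$m=\min\Big\{\min\{j:\lambda_j\ge u\},\ \big\lceil9(2+K/T)/\delta^2\big\rceil\Big\}.$$

Then $W\ge u$ implies $M\ge m$. By (9), $\lambda_m\ge u-\delta$ and $mT/K\ge u-\delta$. Together with the upper bound on $m$, this shows that every subsequence has a further subsequence satisfying (L) or (S). Along it, Proposition 8 and (11) bound the probability in (12) by $o(1)+4e^{-\delta T}$. This proves the claim.

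Apply (12) to the finitely many values $u=3\delta,4\delta,\dots$ below one. With probability tending to one, $\max(\imath,0)\ge T(W-4\delta)$. The negative part of $\imath$ has mean at most one, because $\mathbb Q(\imath\le-b)\le e^{-b}$. As $W\le1$, we obtain

$$\Delta[F]\ge\mathbb EW-4\delta-o(1).$$

This holds for every $\delta>0$ and every sequence of learners with regret at most $\varepsilon$, which proves (6). ∎

## C The test for long documents

This appendix proves Proposition 8 in case (L). The first lemma will show that scattering a topic over several labels is never cheaper than keeping it together.

**Lemma 9.** *Fix a string $Y$. If the strings $A_1,\dots,A_k$, of fixed lengths, are drawn from one fresh topic, then*

$$\mathbb E\log R(A_1\cdots A_k\mid Y)\ge\sum_j\mathbb E\log R(A_j\mid Y).$$

*Proof.* Let $X_1,X_2,\dots$ be tokens from a fresh topic, and put $\varphi(t)=\mathbb E\log R(X_{t+1}\mid YX_{\le t})$. Since $\mathbb E\log R(A\mid Y)=\sum_{t<|A|}\varphi(t)$, it suffices to show that $\varphi$ is non-decreasing.

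Set $u_a=1+C_a(X_{\le t})$ and $v_a=u_a+C_a(Y)$, with sums $U$ and $V$. By exchangeability, $\varphi(t)=\mathbb E\log R(X_{t+2}\mid YX_{\le t})$. Therefore

$$\varphi(t+1)-\varphi(t)=\mathbb E\sum_a\frac{u_a(u_a+1)}{U(U+1)}\log\Big(1+\frac1{v_a}\Big)-\log\Big(1+\frac1V\Big).$$

For $r\ge1$, the function $y\mapsto(y+1)\log(1+1/(ry))$ is non-increasing on $y>0$, because its derivative is at most

$$\frac1{ry}-\frac{y+1}{y(ry+1)}\le0 .$$

Apply this with $r_a=v_a/u_a\ge1$ to replace $y=u_a$ by $y=U$. The sum over $a$ is then at least

$$\sum_a\frac{u_a}{U}\log\Big(1+\frac1{r_aU}\Big)\ge\log\Big(1+\frac1V\Big),$$

by convexity and $\sum_a(u_a/U)\,r_a=V/U$. ∎

We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1). The average of $K$ independent variables of sub-exponential norm at most $\sigma$ deviates from its mean by more than $\eta\sigma$ with probability at most $2e^{-cK\min(\eta,\eta^2)}$. Below, $c>0$ denotes a constant depending only on the fixed parameters.

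**Lemma 10.** *Fix $k$, $m$ and $\delta>0$, and let $K\to\infty$ with $\liminf T/K>0$. Let $A_1,\dots,A_k$ be strings drawn from the model with prescribed labels, equal or not, and with lengths in $[T,mT]$. Then*

$$J=\log\frac{R(A_1\cdots A_k)}{\prod_jR(A_j)}$$

*eventually satisfies $\Pr(|J-\mathbb EJ|>\delta T)\le e^{-cK}$.*

*Proof.* By (1), $J$ differs by a constant from

$$\Psi=\sum_a\psi\big(C_a(A_1),\dots,C_a(A_k)\big),\qquad \psi(n)=\log\frac{(\sum_jn_j)!}{\prod_jn_j!}.$$

The function $\psi$ is non-decreasing in each argument, and $0\le\psi(n)\le(\sum_jn_j)\log k$.

Represent the topic of $A_j$ by normalising independent standard exponentials $(w_{ja})_a$, using the same vector for equal labels. Put $\theta_j=|A_j|/K$. Given $w$, let $n_{ja}(\tau)$ be independent Poisson processes with rates $\theta_jw_{ja}$. The marks $a$ of the first $|A_j|$ arrivals in row $j$ generate $A_j$.

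For each $j$, the variables $n_{ja}(\tau)$ are independent geometrics with mean $\tau\theta_j$. Fix $\eta\in(0,1)$. By Bernstein's inequality, every row reaches its required number of arrivals between times $1-\eta$ and $1+\eta$, except with probability $e^{-cK}$. On this event,

$$\Psi_{1-\eta}\le\Psi\le\Psi_{1+\eta},\qquad \Psi_\tau:=\sum_a\psi\big(n_{1a}(\tau),\dots,n_{ka}(\tau)\big).$$

The $K$ terms of $\Psi_\tau$ are i.i.d., with sub-exponential norm $O(T/K)$. Call their mean $f(\tau)$. Then $|\Psi_{1\pm\eta}-Kf(1\pm\eta)|\le\eta T$, except with probability $e^{-cK}$.

A Poisson variable $n$ of mean $\mu$ satisfies $\mathbb E(1+n)^{-1}\le1/\mu$. Dropping the index $a$ and conditioning on $w$, we get

$$0\le f'(\tau)=\sum_j\mathbb E\Big[\theta_jw_j\log\Big(1+\frac{\sum_{i\ne j}n_i}{1+n_j}\Big)\Big]\le\sum_j\sum_{i\ne j}\theta_i\le\frac{k^2mT}{K}.$$

Hence $|\Psi-Kf(1)|\le(1+k^2m)\eta T$, except with probability $e^{-cK}$. Since $0\le\Psi\le kmT\log k$, the mean of $\Psi$ obeys the same bound up to $o(T)$. Choose $\eta$ small. ∎

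**The event.** Among the first $DK$ documents, every label occurs at least $m$ times with probability at least $1-De^{-K/8}\to1$. The test may ignore any later documents, so we assume $N\le DK$.

A *configuration* consists of a set $B$ of $m$ documents, a partition of $B$ into non-empty cells $A_1,\dots,A_k$, and distinct documents $Y_1,\dots,Y_k$ outside $B$. Documents are specified by their indices, and the test document is allowed. The *score* of a configuration is

$$S=\log\frac{R(B)\prod_jR(Y_j)}{\prod_jR(A_jY_j)}.$$

There are $O((N+1)^{2m})=e^{o(K)}$ configurations.

Let $E$ be the event that there exist disjoint sets $B_1,\dots,B_D$, of $m$ training documents each, with the following property. Every configuration in which $B$ is one of these sets, and every $Y_j$ lies in $B_1\cup\dots\cup B_D\cup\{X\}$, has score at least $T(\lambda_m-\delta/2)$.

**Under $\mathbb Q$.** Condition on labels with $M\ge m$, and let $B_z$ be the first $m$ documents of topic $z$. In each relevant configuration, $B$ has a single topic and every $Y_j$ has a topic independent of it. Let $Y$ be an independent fresh document. Each pair $(A_j,Y_j)$ has the law of $(A_j,Y)$, so Lemma 9 gives

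$$\mathbb ES=\mathbb E\Big[\log R(B)-\sum_j\log R(A_j\mid Y)\Big]\ge\mathbb E\log\frac{R(B)}{R(B\mid Y)}=T\lambda_m .$$

Moreover,

$$S=\log\frac{R(B)}{\prod_jR(A_j)}-\sum_j\log\frac{R(A_jY_j)}{R(A_j)R(Y_j)},$$

and Lemma 10 applies to each of these at most $m+1$ terms. A union bound shows that $E$ fails with probability at most $e^{o(K)-cK}\to0$.

**Under $\mathbb P$.** Condition on all the labels, including that of $X$. Call a configuration *matched* if each $A_j\cup\{Y_j\}$ has a single label and these $k$ labels are distinct. The documents of a matched configuration have joint law $\prod_jR(A_jY_j)$, so $\mathbb Ee^S=1$. By Markov's inequality and a union bound, some matched configuration reaches the score $T(\lambda_m-\delta/2)$ with probability at most

$$e^{o(K)-T(\lambda_m-\delta/2)}\le e^{-T(\lambda_m-\delta)}.$$

It remains to show that $E$ forces such a configuration. Suppose that each $B_i$ had a label occurring in none of the other groups among $B_1,\dots,B_D,\{X\}$. These $D$ labels would be distinct, leaving no label for $X$. So in some $B_i$, every label also occurs in another group. Partition this $B_i$ by label, and choose for each cell a document of the same label from another group. This configuration is matched, and on $E$ it reaches the required score. ∎

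## D The test for short documents

This appendix proves Proposition 8 in case (S). Here $m\to\infty$, and the union bound of Appendix C may cost more than $e^{T}$. We instead select groups from the corpus alone, and then test $X$ against them.

Among the first $2D^2m$ documents, every label occurs at least $m$ times with probability at least $1-De^{-Dm/4}\to1$. So we assume $N\le2D^2m$. The number of sets of at most $2m$ training documents is then at most $(eD^2)^{2m}$. This is $e^{o(K)}$, because $m=O(K/T)$ and $\log D=o(T)$.

**Three uniform estimates.** For a set $B$ of documents, let $\omega(B)$ be the fraction of the vocabulary absent from it. Let $n_z(B)$ be its number of documents with label $z$. Fix $\eta\in(0,1)$ and condition on the labels. With probability at least $1-e^{-cK}$, the following hold simultaneously.

(i) For every $B$ with at most $2m$ documents,

$$\Big|\omega(B)-\prod_z\big(1+x\,n_z(B)/m\big)^{-1}\Big|\le\eta .$$

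(ii) For every $A$ consisting of $n\le m$ documents with one label $z$,

$$\sum_a\frac{p_z(a)}{1+C_a(A)}\le\frac{1+\eta}{1+nT/K}.$$

(iii) For every such $A$,

$$\frac1K\sum_a\log(1+C_a(A))\le\mathbb E\log(1+\xi_x)+\eta .$$

By the count above, it suffices to bound the failure probability for each fixed set by $e^{-cK}$.

For (i), read the tokens of $B$ one topic at a time. Suppose that $U$ vocabulary items are still absent and that $t$ tokens of the current topic have been read. The next token is then new with probability $U/(t+K)$. It follows that

$$\mathbb E\,\omega(B)=\prod_z\Big(1+\frac{n_z(B)T}{K-1}\Big)^{-1},$$

which is uniformly within $o(1)$ of the product in (i). The Doob martingale of $K\omega(B)$ equals $U$ times a deterministic factor in $[0,1]$. It has $O(K)$ increments, each bounded by one, so Azuma's inequality applies.

For (ii), conditional on $A$ we can write $p_z(a)=g_a/\sum_bg_b$, with independent $g_a\sim\mathrm{Gamma}(1+C_a(A))$. The variables $g_a/(1+C_a(A))$ have mean one and bounded sub-exponential norm. The denominator is a sum of $K+nT$ standard exponentials. Apply Bernstein's inequality to both sums.

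For (iii), fix $x'>x$. The Poisson construction of Lemma 10 bounds the counts of $A$ by $K$ independent copies of $\xi_{x'}$, except with probability $e^{-cK}$. Apply Bernstein's inequality, with $x'$ close to $x$.

**Selecting one group per topic.** Call a family of disjoint sets $B_1,\dots,B_D$, of $m$ training documents each, *admissible* if

$$\omega(B_i)\ge\frac1{1+x}-\eta,\qquad \omega(B_i\cup B_j)\le\frac1{(1+x)^2}+\eta\quad(i\ne j).$$

Assume (i). If $M\ge m$, taking $m$ documents of each topic gives an admissible family.

Conversely, take any admissible family, and let $f_z$ be the label frequencies in one of its groups. Then

$$\prod_z(1+xf_z)\ge1+x+\frac{x^2}2\Big(1-\sum_zf_z^2\Big)\ge1+x+\frac{x^2}{2}\big(1-\max_zf_z\big).$$

By (i) and the first admissibility condition, each group has a majority label of frequency at least $1-\beta$, where $\beta=\beta(\eta,x)\to0$ as $\eta\to0$.

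If two groups had the same majority label, (i) would give

$$\omega(B_i\cup B_j)\ge\frac{e^{-2\beta x}}{1+2x}-\eta .$$

For small $\eta$, this contradicts the second condition. Thus every topic is the majority label of exactly one group.

**The event.** If there is no admissible family, $E$ fails. Otherwise take the first one in a fixed order, a choice that depends only on the corpus. For a constant $L$, put

$$h_i(a)=\log\frac{1+x}{1+\min(C_a(B_i),L)} .$$

Let $E$ be the event that $\sum_{t=1}^Th_i(X_t)\ge T(\lambda(x)-\delta/4)$ for every $i$. We take $L$ large and $\eta$ small, depending only on $x$ and $\delta$.

**Under $\mathbb Q$.** Condition on training data and topics satisfying $M\ge m$ and (i)–(iii). Let $A$ be the majority part of $B_i$. Since $\log(1+C_a(B_i))\le\log(1+C_a(A))+C_a(B_i\setminus A)$, estimate (iii) gives

$$\mathbb E\,h_i(X_t)=\frac1K\sum_ah_i(a)\ge\lambda(x)-\eta-\beta x-o(1)\ge\lambda(x)-\delta/8 .$$

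By the add-one rule, the Doob martingale of $\sum_th_i(X_t)$ has increments bounded by $(1+T/K)\log(1+L)$. Azuma's inequality and a union bound over $i$ give

$$\mathbb Q(M\ge m,\ E^c)\le e^{-cK}+De^{-cT}\to0 .$$

**Under $\mathbb P$.** Condition on training data and topics satisfying (i)–(iii), and on the label $z$ of $X$. If an admissible family exists, let $B_i$ be the selected group with majority label $z$. Applying (ii) to its majority part gives

$$\sum_ap_z(a)e^{h_i(a)}\le(1+x)\Big[\frac{1+\eta}{1+(1-\beta)mT/K}+\frac1{1+L}\Big]\le e^{\delta/4}.$$

The tokens of $X$ are independent draws from $\mathbf p_z$, so Markov's inequality yields

$$\mathbb P(E)\le e^{-cK}+e^{-T(\lambda(x)-\delta/2)}.$$

Since $K/T\to\infty$ and $\lambda_m\to\lambda(x)$, this is eventually at most $e^{-T(\lambda_m-\delta)}$. ∎

## E The sample scales

This appendix proves the statements of Sections 4 and 5. We use two published facts. First, multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so

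$$\Pr(M\ge m)\le\Pr(N_1\ge m)^D. \tag{13}$$

Second, for fixed $m\ge1$, $D\to\infty$ and $N/D=\log D+(m-1)\log\log D+c+o(1)$, Erdős and Rényi (1961) proved that

$$\Pr(M\ge m)\to\exp\{-e^{-c}/(m-1)!\}. \tag{14}$$

**Inequalities (7) and (8).** A string $A$ of $s$ tokens from one topic has entropy $s\overline H+I(\mathbf p;A)$. Its counts are sufficient for $\mathbf p$, so

$$I(\mathbf p;A)\le\log\binom{s+K-1}{K-1}\le K\big(1+\log(1+s/K)\big).$$

Revealing the labels and applying Jensen's inequality gives

$$H(\mathcal C_N)\le N\log D+NT\,\overline H+DK\big(1+\log(1+x)\big).$$

By exchangeability, $H(X\mid\mathcal C_N)\le H(\mathcal C_N)/N$, which proves (7). Inequality (8) follows from the upper bound in Theorem 1, the inequality $\lambda_M\le\mathbf 1\{M\ge1\}$, and (13).

**Corollaries 2 and 6.** If $N=o(D\log D)$, then $M=0$ with probability tending to one, by (13). If $N=o(DK/T)$, then $\lambda_M\le NT/(DK)\to0$, by (9). Along subsequences, these two cases cover $N=o(N_{\rm forget})$.

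If $N/N_{\rm forget}\to\infty$, then $M\ge N/(2D)$ with probability at least $1-De^{-N/(8D)}\to1$. By (9), $\lambda_\infty-\lambda_M\to0$ in probability. Theorem 1 and (4) now give both corollaries.

**Corollary 3.** Apply (14) at $m$ and $m+1$, and at $m-1$ if $m\ge2$, using monotonicity in $N$. This shows that $M\in\{m-1,m\}$ with probability tending to one, and gives the limiting probability of $M=m$. Conclude with (5) and Lemma 7.

**Corollary 4.** Put $\rho=K/T$ and $I(v)=x-v+v\log(v/x)$. This function decreases from $x$ to $0$ on $[0,x]$. For $0<v<x$, the binomial Chernoff bound gives

$$\Pr(N_1\le v\rho)\le e^{-\rho(I(v)+o(1))}.$$

Since $D=e^{\rho(\kappa+o(1))}$, a union bound shows that $M>v\rho$ with probability tending to one for every $v\in(0,y)$.

If $\kappa=0$, the matching upper bound is $M\le N/D$. If $\kappa>0$, then $D$ is exponential in $\rho$, and Stirling's formula gives $\Pr(N_1=\lfloor v\rho\rfloor)=e^{-\rho(I(v)+o(1))}$. For $y<v<x$ we have $I(v)<\kappa$, so (13) gives $M\le v\rho$ with probability tending to one.

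Thus $MT/K\to y$ in probability. Lemma 7, the monotonicity of $\lambda_m$ and the continuity of $\lambda$ give $\mathbb E\lambda_M\to\lambda(y)$.

**Proposition 5.** Let $\mathbb P_d$ be the ID law with $d$ topics, and let $\mathbb P_\nu=\sum_d\nu(d)\mathbb P_d$. Then $F_\nu=\mathbb P_\nu(X\mid\mathcal C_N)$. By the chain rule,

$$\mathrm{Reg}[F_\nu]\le D_{\rm KL}(\mathbb P_D\Vert\mathbb P_\nu)\le-\log\nu(D)\le2\log(D+1).$$

Under $\mathbb P_{D+1}$, consider the event that $X$ has label $D+1$ and no training document does. It has probability $(1+1/D)^{-N}/(D+1)$, and conditional on it the data have law $\mathbb Q$. Hence

$$\mathbb P_\nu(\mathcal C_N,X)\ge(D+2)^{-3}e^{-N/D}\,\mathbb P_D(\mathcal C_N)\,R(X).$$

It follows that

$$T\Delta[F_\nu]\le\frac ND+3\log(D+2)+\mathbb E_{\mathbb P_D}\log\frac{\mathbb P_\nu(\mathcal C_N)}{\mathbb P_D(\mathcal C_N)} .$$

The last term is minus a divergence, so it is at most zero. ∎
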